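\documentclass{article}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Fh}{\widehat{F}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\dz}{\,{\rm d}z}

\title{A short proof of the asymptotic properties of the nonparametric distribution estimator of sample maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distribution of the maximum of $m$ future observations can be estimated by the $m$th power of a kernel distribution estimator. The main theorem of Moriyama (2021) gives the mean squared error and the asymptotic normality of this estimator for the Hall, Weibull and bounded classes. This study gives one short proof for all three. A two-sided inequality linearizes the $m$th power in mean square, a second one gives the variance, and one application of Taylor's formula gives the bias.

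Read literally, the original statement is false: its centering term has the wrong sign and several conditions are missing. We prove the corrected statement, with the same classes, rates and constants, and show that none of the added conditions can be deleted. We also obtain necessary and sufficient conditions for the normality and for the mean squared error formula.
\end{abstract}

\section{Introduction}

The risk of a flood or of a large insurance claim is governed by the largest observation in a forecast period. Its distribution is usually estimated by fitting a generalized extreme value distribution. \cite{moriyama2021} proposed a nonparametric alternative and applied it to river flows and fire insurance losses. This study concerns Theorem 1 of that paper, which describes the accuracy of the nonparametric estimator.

We observe independent $X_1,\dots,X_n$ from a continuous distribution function $F$ and write $\Fb:=1-F$. The target is the sample maximum distribution (SMD) $F^m(x)$, where $m=m_n\to\infty$, $m/n\to0$, and $x=x_n$ tends from below to the upper endpoint $x^*\le\infty$ of $F$. Limits are taken as $n\to\infty$ unless another variable is indicated, and $\sim$ means that the ratio tends to one.

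The only property of the three classes of \cite{moriyama2021} that we use is $\Fb(y)\sim T(y)$ as $y\uparrow x^*$. The following table gives the leading term $T$, and it defines a curvature $\xi_n$ and a length $a=a_n$.
$$
\begin{array}{l|llll}
\text{class} & T(y) & \text{parameters} & \xi_n & a\\ \hline
\text{Hall} & Ay^{-\alpha} & A,\alpha>0 & \alpha(\alpha+1)x^{-2} & x/2\\
\text{Weibull} & \exp(-Cy^{\kappa}) & C,\kappa>0 & \kappa^2C^2x^{2\kappa-2} & x^{1-\kappa}\\
\text{bounded} & D(x^*-y)^{-\mu} & D>0,\ \mu<-2 & \mu(\mu+1)(x^*-x)^{-2} & (x^*-x)/2
\end{array}
$$
In each row $a^2\xi_n$ is a positive constant. Set $p:=T(x)$, so that $p\to0$, and $M_n:=mp$.

\begin{remark}
The relation $F^m(x)\sim\exp(-M_n)$ is part of the setting of \cite{moriyama2021}. It is automatic when $M_n=O(1)$, because $m\ln F(x)\sim-M_n$. We normalize by $F^m(x)$ itself and need the relation only to return to the original notation.
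\end{remark}

Kernel distribution estimators go back to \cite{nadaraya1964} and \cite{watson1964}, and the calculation of their bias by Taylor's formula is classical (see \citealt{azzalini1981}). The idea of reducing the error of the $m$th power to $m$ times the error of the kernel estimator is taken from \cite{moriyama2021}. The proof there expands the bias and the variance separately for each class, and then expands a logarithm and an exponential with remainders that are small in probability. Such remainders do not control a second moment. Later work uses the estimator or the theorem for semiparametric and tail probability estimation (\citealt{moriyama2022}, \citealt{moriyama2024}), but we know of no other proof. \cite{sandbichler2026} study a related estimator whose exponent equals the sample size of a block, using a binomial expansion and normal approximations to central moments. The delta method for moments (\citealt{oehlert1992}) concerns a fixed function, whereas the power here grows with $n$.

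Our proof replaces the stochastic expansion by the inequality
\begin{equation}\label{eq:key}
0\le\Bigl(1+\frac um\Bigr)^m-1-u\le e^{u}-2+e^{-u}\qquad(u\ge-m).
\end{equation}
The square of the right side is a fourth difference of $t\mapsto e^{tu}$. Its expectation therefore cancels the constant and quadratic terms of a moment generating function, and what remains is negligible. Both assertions of the theorem follow from this one estimate. The variance needs no expansion, and the second-order parameters of the classes never appear.

Section 2 states the theorem and the two propositions that prove it. Section 3 compares the corrected statement with the original one, and Section 4 concludes. All proofs are in the Appendices.

\section{Kernel-type estimation of SMD}

As in \cite{moriyama2021}, let $w$ be a symmetric density with distribution function $W$ and $\nu_2<\infty$, where $\nu_j:=\int z^jw(z)\dz$, and let $h\to0$. For the bounded class, $w$ has bounded support and $h/(x^*-x)\to0$. The nonparametric estimator (NE) is $\Fh^m(x)$, where
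$$\Fh(x):=\frac1n\sum_{i=1}^nW\Bigl(\frac{x-X_i}{h}\Bigr).$$
Set
$$b_n:=\frac{\nu_2}{2}M_nh^2\xi_n,\qquad v_n:=\frac mnM_n,\qquad r_n:=(b_n^2+v_n)^{1/2}.$$
For $F$ twice continuously differentiable at $x$, the original theorem asserts that the mean squared error (MSE) satisfies
\begin{equation}\label{eq:mse}
\exp(2M_n)\,\E[(F^m(x)-\Fh^m(x))^2]\sim b_n^2+v_n,
\end{equation}
and that, if the MSE tends to zero,
\begin{equation}\label{eq:clt}
v_n^{-1/2}\bigl\{\exp(M_n)(F^m(x)-\Fh^m(x))-b_n\bigr\}\xrightarrow{d}N(0,1),
\end{equation}
except that $+b_n$ is printed in place of $-b_n$. (Another arXiv version of the paper states only the normality, normalizes by $F^m(x)$, and has the minus sign.) We need the following three assumptions.

\begin{assumption}
{\rm(i)} $F$ is twice differentiable in a left neighborhood of $x^*$, and $\Fb''(y)\sim T''(y)$ as $y\uparrow x^*$. {\rm(ii)} $h^2\xi_n\to0$, or equivalently $h/a\to0$.
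\end{assumption}

The original proof uses (i) implicitly when it differentiates the tail expansion. Part (ii) is automatic except for the Weibull class with $\kappa>1$, where the original proof imposes it.

\begin{assumption}
$\displaystyle \ell_n:=m\int_{a/h}^{\infty}\Fb(x-hz)w(z)\dz=o(M_n\wedge r_n)$.
\end{assumption}

The term $\ell_n$ measures the mass that the far tail of the kernel carries past $x$. Corollary 1 verifies Assumption 2 for the usual kernels, and Proposition 3 shows that it is sharp.

\begin{assumption}
$r_n\to0$.
\end{assumption}

This says that the right side of \eqref{eq:mse} tends to zero. It allows $M_n$ to tend to zero, to stay bounded or to diverge. Define the relative error and its centering by
$$\Delta_n:=\frac{F^m(x)-\Fh^m(x)}{F^m(x)},\qquad b_n^*:=\frac{F^m(x)-\theta^m}{F^m(x)},\qquad\text{where }\theta:=\E[\Fh(x)].$$

\begin{theorem}
Under Assumptions 1--3, the following hold for each of the three classes.
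\begin{itemize}
\item[\rm(i)] $\E[\Delta_n^2]\sim b_n^2+v_n$ and $b_n^*=b_n+o(r_n)$.
\item[\rm(ii)] $v_n^{-1/2}(\Delta_n-b_n^*)\xrightarrow{d}N(0,1)$ if and only if $np\to\infty$.
\item[\rm(iii)] If $F^m(x)\sim\exp(-M_n)$, then \eqref{eq:mse} holds. If in addition $np\to\infty$ and $b_n^2=O(v_n)$, then \eqref{eq:clt} holds.
\end{itemize}
\end{theorem}

Theorem 1 follows from two propositions. Write $\|\cdot\|$ for the $L^2$ norm and set
$$\beta_n:=m\{F(x)-\theta\},\qquad s_n^2:=m^2\,\V[\Fh(x)],\qquad U:=m\Bigl\{\frac{\Fh(x)}{\theta}-1\Bigr\}.$$
The first proposition removes the $m$th power. Of the setting it uses only $F(x)\to1$ and $m/n\to0$.

\begin{proposition}
If $\beta_n\to0$ and $s_n\to0$, then
$$b_n^*=(1+o(1))\beta_n,\qquad \|\Delta_n-b_n^*+U\|=o(s_n),\qquad \E[\Delta_n^2]=(1+o(1))(\beta_n^2+s_n^2).$$
\end{proposition}

The second evaluates $\beta_n$ and $s_n$.

\begin{proposition}
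{\rm(i)} Under Assumption 1, $\beta_n=(1+o(1))b_n+\ell_n$. {\rm(ii)} If $h^2\xi_n\to0$ and $\beta_n=o(M_n)$, then $s_n^2\sim v_n$.
\end{proposition}

In the cases of main interest only Assumption 1 has to be checked.

\begin{corol}
Suppose Assumption 1. Then Assumption 2 holds in each of the following cases:
\begin{itemize}
\item[\rm(a)] $w$ has bounded support;
\item[\rm(b)] $F$ is in the Hall class and $\int|z|^{\alpha+2}w(z)\dz<\infty$;
\item[\rm(c)] $F$ is in the Weibull class and $\int e^{\eta|z|}w(z)\dz<\infty$ for some $\eta>0$.
\end{itemize}
In these cases \eqref{eq:mse} holds whenever $M_n=O(1)$, and \eqref{eq:clt} holds whenever $M_n\to\delta\in(0,\infty)$ and $b_n^2=O(v_n)$.
\end{corol}

\begin{remark}
Corollary 1 covers the Gaussian and Epanechnikov kernels used in \cite{moriyama2021}. The optimal bandwidth in Corollary 2 of that paper makes $h^2\xi_n$ of order $(np)^{-2/3}$, so $b_n/\sqrt{v_n}$ is of order $(np)^{-1/6}$. For that bandwidth and $np\to\infty$, the condition $b_n^2=O(v_n)$ is satisfied and the sign in \eqref{eq:clt} is immaterial.
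\end{remark}

\section{Comparative study on the assumptions}

This section shows that the differences between Theorem 1 and the original statement do not come from our method. By Theorem 1 itself, the conditions $np\to\infty$ and $F^m(x)\sim\exp(-M_n)$ are necessary for the normality in (ii) and for \eqref{eq:mse}, respectively. The next proposition assumes no smoothness, and it shows that Propositions 1 and 2 give the MSE formula in every case in its range where the formula is true.

\begin{proposition}
Suppose $h^2\xi_n\to0$, $r_n\to0$ and $np\to\infty$. Then $\E[\Delta_n^2]\sim r_n^2$ if and only if $|\beta_n|=b_n+o(r_n)$. Under Assumption 1 this is equivalent to Assumption 2.
\end{proposition}

Each of the following examples satisfies the hypotheses of the original theorem, as well as $F^m(x)\sim\exp(-M_n)$ and $np\to\infty$. Unless stated otherwise, $w$ is smooth and supported on $[-1,1]$, $\Fb(y)=e^{-y}$ for $y\ge0$, $m=\lfloor n^{1/4}\rfloor$ and $p\sim n^{-1/2}$. Then $M_n\sim n^{-1/4}$, $v_n\sim n^{-1}$ and, for large $n$, $\beta_n=M_n\{\phi(h)-1\}$, where $\phi(t):=\int e^{tz}w(z)\dz$.

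\medskip
\noindent\emph{The sign.} Take $h=n^{-1/8}$, so that $b_n/\sqrt{v_n}\to\nu_2/2$. By Theorem 1 the MSE tends to zero, and the statistic with $+b_n$ converges to $N(\nu_2,1)$.

\medskip
\noindent\emph{The condition $b_n^2=O(v_n)$.} Take $h=1/\ln n$. Since $b_n^*=\beta_n\{1+O(p+\beta_n)\}$, we have $b_n^*-b_n\sim\nu_4M_nh^4/24$, which is of larger order than $\sqrt{v_n}$. Also $\exp(M_n)F^m(x)=1+O(n^{-3/4})$. By Theorem 1(ii) the statistic in \eqref{eq:clt} diverges with either sign, although the MSE tends to zero.

\medskip
\noindent\emph{Assumption 1(i).} For large $y$ let $\Fb(y)=e^{-y}\{1+y^{-2}\cos(y^2)\}$. This is a smooth decreasing tail in the Weibull class, with $\Fb''(y)=e^{-y}\{1-4\cos(y^2)+o(1)\}$. Choose $x=2^{-1}\ln n+o(1)$ with $\cos(x^2)=1$, and $h=x^{-2}$. Taylor's formula gives $\beta_n\sim-3b_n$. As $v_n=o(b_n^2)$, Propositions 1 and 2(ii) give $\E[\Delta_n^2]\sim9r_n^2$.

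\medskip
\noindent\emph{Assumption 1(ii).} Let $\Fb(y)=\exp(-y^2)$ and $h=1/(2x)$, so that $h^2\xi_n=1$. Then $\Fb(x-hz)/p\to e^z$ uniformly on $[-1,1]$, and so $\beta_n/b_n\to2\{\phi(1)-1\}/\nu_2>1$. Moreover $s_n^2\le m^2(1-\theta)/n=O(v_n)$ and $v_n=o(b_n^2)$. By Proposition 1, \eqref{eq:mse} fails.

\medskip
\noindent\emph{Assumption 2.} Let $w$ be the $t$ density with three degrees of freedom, and $h=1/\ln n$. Since $X_i\ge0$, we have $\Fh(x)\le W(x/h)\le1-c(\ln n)^{-6}$ for some $c>0$. Hence $\Fh^m(x)\to0$, while $F^m(x)\to1$. The left side of \eqref{eq:mse} tends to one and the right side to zero.

\medskip
\noindent\emph{Assumption 3.} Take $m=\lfloor n^{3/4}\rfloor$ and $h=1/n$. Then $b_n,\beta_n,b_n^*\to0$ and $s_n^2\sim v_n\to1$. Lindeberg's theorem gives $U\xrightarrow{d}Z$, a standard normal variable, so
$$\Delta_n=1-(1-b_n^*)(1+U/m)^m\xrightarrow{d}1-e^Z.$$
Thus \eqref{eq:clt} fails. So does \eqref{eq:mse}, since Fatou's lemma gives $\liminf\E[\Delta_n^2]\ge1-2\sqrt e+e^2>5$. The MSE nevertheless tends to zero, because $F^m(x)\to0$ and the bounded variable $\Fh^m(x)$ tends to zero in probability.

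\section{Conclusion and Discussion}

We have derived the MSE and the asymptotic normality of NE from a single linearization in $L^2$. The only probabilistic limit theorem used in the proof is Lindeberg's, and the three classes enter the proof only through the elementary limits \eqref{eq:local} below.

Proposition 1 does not require $F$ to lie in a maximum domain of attraction. It therefore also reduces the study of NE outside these domains, a question raised in \cite{moriyama2021}, to the bias and the variance of $\Fh(x)$. The optimal bandwidth in that paper depends on a second-order variance term, which is not part of the main theorem and is not derived here. Data-dependent bandwidths make the summands of $\Fh(x)$ dependent and would need a further argument.

\begin{thebibliography}{99}
\bibitem[Azzalini(1981)]{azzalini1981}
Azzalini, A. (1981). A note on the estimation of a distribution function and quantiles by a kernel method. \emph{Biometrika} 68, 326--328.
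\bibitem[Bennett(1962)]{bennett1962}
Bennett, G. (1962). Probability inequalities for the sum of independent random variables. \emph{Journal of the American Statistical Association} 57, 33--45.
\bibitem[Billingsley(1995)]{billingsley1995}
Billingsley, P. (1995). \emph{Probability and Measure}, 3rd ed. Wiley.
\bibitem[Moriyama(2021)]{moriyama2021}
Moriyama, T. (2021). Parametric and nonparametric probability distribution estimators of sample maximum. arXiv:2111.03765.
\bibitem[Moriyama(2022)]{moriyama2022}
Moriyama, T. (2022). A semiparametric probability distribution estimator of sample maximums. arXiv:2206.07268.
\bibitem[Moriyama(2024)]{moriyama2024}
Moriyama, T. (2024). On tail inference in iid settings with nonnegative extreme value index. arXiv:2409.00906.
\bibitem[Nadaraya(1964)]{nadaraya1964}
Nadaraya, E. A. (1964). Some new estimates for distribution functions. \emph{Theory of Probability and Its Applications} 9, 497--500.
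\bibitem[Oehlert(1992)]{oehlert1992}
Oehlert, G. W. (1992). A note on the delta method. \emph{The American Statistician} 46, 27--29.
\bibitem[Sandbichler and Hell(2026)]{sandbichler2026}
Sandbichler, M. and Hell, T. (2026). Data driven extreme value distribution estimation: Derivation of the mean integrated squared error, optimal bandwidth selection and stability conditions. arXiv:2605.21416.
\bibitem[Watson and Leadbetter(1964)]{watson1964}
Watson, G. S. and Leadbetter, M. R. (1964). Hazard analysis II. \emph{Sankhy\=a A} 26, 101--116.
\end{thebibliography}

\section*{Appendices: Proof of the main theorem}

\noindent\textbf{Proof of Proposition 1}

We have $\theta=F(x)-\beta_n/m\to1$ and $\|U\|=s_n/\theta$. The variable $U$ is a sum of $n$ independent copies of a centered variable $V$ with $|V|\le m/(n\theta)\to0$. We expand its moment generating function in the usual way for bounded summands (cf.\ \citealt{bennett1962}). For fixed $t$, $e^{tV}=1+tV+t^2V^2/2+O(|V|^3)$. As $s_n\to0$, this gives
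$$\E[e^{tU}]=\Bigl\{1+\Bigl(\frac{t^2}{2}+o(1)\Bigr)\frac{s_n^2}{n}\Bigr\}^n=1+\frac{t^2}{2}s_n^2+o(s_n^2).$$
The lower bound in \eqref{eq:key} is Bernoulli's inequality, and the upper bound follows from $(1+u/m)^m\le e^u$ and $1-u\le e^{-u}$. Since $U\ge-m$, we may apply \eqref{eq:key} to $R:=(1+U/m)^m-1-U$ and obtain
\begin{align*}
\E[R^2]&\le\E[e^{2U}-4e^{U}+6-4e^{-U}+e^{-2U}]\\
&=(1-4+6-4+1)+(2-2-2+2)s_n^2+o(s_n^2)=o(s_n^2).
\end{align*}
Next, $b_n^*=1-\{1-\beta_n/(mF(x))\}^m=(1+o(1))\beta_n\to0$. From $1-\Delta_n=(1-b_n^*)(1+U+R)$ we get
$$\|\Delta_n-b_n^*+U\|=\|b_n^*U-(1-b_n^*)R\|=o(s_n).$$
The last assertion follows because $\|b_n^*-U\|^2=(b_n^*)^2+s_n^2/\theta^2$. \hfill$\square$

\vspace{\baselineskip}
\noindent\textbf{Proof of Proposition 2}

Uniformly in $|t|\le1$, the point $x+at$ tends to $x^*$ from below and
\begin{equation}\label{eq:local}
\Bigl(\frac{T(x+at)}{p},\ \frac{T''(x+at)}{p\,\xi_n}\Bigr)\to
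\begin{dcases}
\bigl((1+t/2)^{-\alpha},\ (1+t/2)^{-\alpha-2}\bigr)&\text{for the Hall class}\\
\bigl(e^{-\kappa Ct},\ e^{-\kappa Ct}\bigr)&\text{for the Weibull class}\\
\bigl((1-t/2)^{-\mu},\ (1-t/2)^{-\mu-2}\bigr)&\text{for the bounded class}.
\end{dcases}
\end{equation}
The first and third lines are identities. The second follows from $a/x\to0$, $(x+at)^\kappa-x^\kappa\to\kappa t$ and $T''(y)\sim\kappa^2C^2y^{2\kappa-2}T(y)$. All the limits are continuous on $[-1,1]$ and equal one at $t=0$.

(i) By Fubini's theorem,
$$\frac{\beta_n}{m}=\int\{\Fb(x-hz)-\Fb(x)\}w(z)\dz.$$
On $|z|\le a/h$ apply Taylor's formula. The linear term integrates to zero by symmetry. The remainder is $2^{-1}h^2z^2\Fb''(x+at)$ for some $|t|\le h|z|/a$. By \eqref{eq:local} and Assumption 1, the remainder divided by $ph^2\xi_n$ is bounded by a constant times $z^2$ and tends to $z^2/2$ for each $z$. By dominated convergence this range contributes $(1+o(1))b_n/m$.

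The range $|z|>a/h$ contributes $\ell_n/m$ plus an error. Since $\Fb$ is nonincreasing, the error is at most
$$\Fb(x)\int_{|z|>a/h}w(z)\dz\le\Fb(x)\frac{h^2}{a^2}\int_{|z|>a/h}z^2w(z)\dz=o(b_n/m)$$
in absolute value.

(ii) Let $Y:=1-W((x-X_1)/h)=W((X_1-x)/h)$. Then $0\le Y\le1$ and $\E[Y]=\Fb(x)+\beta_n/m\sim p$. For each fixed $z$,
$$W(z)^2\,\Fb(x+hz)\le\E[Y^2]\le\E[Y],$$
and $\Fb(x+hz)\sim p$ by \eqref{eq:local}. Letting $n\to\infty$ and then $z\to\infty$ gives $\E[Y^2]\sim p$. As $(\E[Y])^2=o(p)$, we conclude that $s_n^2=m^2\V[Y]/n\sim v_n$. \hfill$\square$

\vspace{\baselineskip}
\noindent\textbf{Proof of Theorem 1}

(i) We have $b_n\le r_n$ and $b_n=o(M_n)$. Proposition 2(i) and Assumption 2 therefore give $\beta_n=b_n+o(r_n)$ and $\beta_n=o(M_n)$, and Proposition 2(ii) gives $s_n^2\sim v_n$. By Assumption 3, Proposition 1 applies and yields (i).

(ii) By Lindeberg's theorem (\citealt{billingsley1995}, Theorem 27.2), a sum of independent centered variables, divided by its standard deviation, tends to $N(0,1)$ if the summands are uniformly bounded by $o(1)$ times that standard deviation. For $U$ the ratio of the bound to the standard deviation is $m/(ns_n)\sim(np)^{-1/2}$. Hence $np\to\infty$ implies $U/\sqrt{v_n}\xrightarrow{d}N(0,1)$, and Proposition 1 gives the normality.

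Conversely, let $np$ be bounded along a subsequence. There $M_n\to0$ and $F^m(x)\to1$. Since $\Fh(x)\le1$ and $\theta^m\ge1-m(1-\theta)$,
$$\frac{\Delta_n-b_n^*}{\sqrt{v_n}}=\frac{\theta^m-\Fh^m(x)}{F^m(x)\sqrt{v_n}}\ge-\frac{m(1-\theta)}{F^m(x)\sqrt{v_n}}\sim-\sqrt{np}.$$
A sequence bounded below by a constant cannot tend to $N(0,1)$.

(iii) We have $\exp(M_n)(F^m(x)-\Fh^m(x))=(1+o(1))\Delta_n$ with a nonrandom $o(1)$, so (i) gives \eqref{eq:mse}. If $b_n^2=O(v_n)$, then $\|\Delta_n\|=O(\sqrt{v_n})$ and $b_n^*-b_n=o(\sqrt{v_n})$ by (i), so (ii) gives \eqref{eq:clt}. \hfill$\square$

\section*{Appendices: Proofs of the complementary results}

\noindent\textbf{Proof of Corollary 1}

For Assumption 2 it suffices to show $\ell_n=o(b_n)$, that is, $\ell_n/m=o(ph^2/a^2)$. In case (a), $\ell_n=0$ for large $n$. In case (b), $\ell_n/m\le\int_{a/h}^\infty w(z)\dz=o((h/a)^{\alpha+2})$, and $(h/a)^\alpha=o(p)$.

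In case (c), write $y_+:=y\vee0$. There is a constant $c$ with $\Fb(y)\le c\exp(-Cy_+^\kappa)$ for all real $y$, and $(1-t)_+^\kappa\ge1-(\kappa\vee1)t$ for $t\ge0$. Hence, for large $n$ and all $z\ge0$,
$$\Fb(x-hz)\le cp\exp\{C(\kappa\vee1)hz/a\}\le cp\,e^{\eta z/2}.$$
It follows that $\ell_n/m\le cp(h/a)^2\int_{a/h}^\infty z^2e^{\eta z/2}w(z)\dz=o(ph^2/a^2)$.

Finally, $M_n=O(1)$ implies $r_n\to0$ and $F^m(x)\sim\exp(-M_n)$, and $M_n\to\delta>0$ implies $np=M_nn/m\to\infty$. Theorem 1(iii) applies. \hfill$\square$

\vspace{\baselineskip}
\noindent\textbf{Proof of Proposition 3}

The hypotheses give $r_n=o(M_n)$. We first show that each of the two conditions implies $\beta_n=O(r_n)$. This is clear for the second. Suppose that $\E[\Delta_n^2]\sim r_n^2$. Then $\{\Fh(x)/F(x)\}^m\to1$ in probability, and hence $m\{F(x)-\Fh(x)\}\to0$ in probability. The last variable has mean $\beta_n$ and variance
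$$s_n^2\le\frac{m^2}{n}(1-\theta)=\frac mn\{m\Fb(x)+\beta_n\}=o(1+|\beta_n|).$$
Chebyshev's inequality gives $|\beta_n|\le2s_n+o(1)$, so $\beta_n\to0$ and $s_n\to0$. Proposition 1 now yields $\beta_n=O(r_n)$.

Once $\beta_n=O(r_n)$ is known, Propositions 2(ii) and 1 give $\E[\Delta_n^2]\sim\beta_n^2+v_n$. This is asymptotic to $r_n^2$ exactly when $\beta_n^2-b_n^2=o(r_n^2)$, that is, when $|\beta_n|=b_n+o(r_n)$. Under Assumption 1, Proposition 2(i) gives $|\beta_n|-b_n=\ell_n+o(r_n)$. Since $M_n\wedge r_n=r_n$ for large $n$, the last assertion follows. \hfill$\square$

\end{document}
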